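# A Sharp Threshold for Candidate Screening in Dice and Slice Simulation Optimization

Claude

*Autonomous unpublished manuscript*

Dice and Slice Simulation Optimization (DASSO) decides where to simulate by maximizing a complete expected improvement (CEI) whose mean and variance are sums over groups of decision variables. It screens each group down to a Pareto frontier and evaluates every combination of the survivors, so frontiers of sizes $k_1,\ldots,k_G$ leave $\prod_\rho k_\rho$ candidates. We determine how far this number can be reduced by rules that, like DASSO's, use only the group means and variances. The answer changes abruptly at a universal constant $p^*\approx0.6848$. To retain a CEI maximizer whenever one has probability of improvement at least $p$, the worst-case number of candidates required is exactly $1+\sum_\rho(k_\rho-1)$ if $p\ge p^*$, and exactly $\prod_\rho k_\rho$ if $p<p^*$. Below the threshold, finding a maximizer is also NP-hard on DASSO posteriors, with the prior parameters and data as input. If a relative CEI loss $\varepsilon$ is allowed, then $O(\varepsilon^{-1/2})$ candidates suffice for any number of groups, given fixed $p$ and a bounded ratio of total to random-effect variance. This order is optimal below the threshold.

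**Keywords:** simulation; discrete simulation optimization; Bayesian optimization; expected improvement; lower bounds

## 1. Introduction

Discrete simulation optimization seeks the best of finitely many system designs when performance can be measured only by running a stochastic simulation. Bayesian optimization (BO) conserves simulation effort by scoring the designs with an acquisition function and simulating one with the highest score. When there are trillions of designs, finding that design is a large optimization problem in its own right.

Avci et al. (2026) confront this problem in their Dice and Slice Simulation Optimization (DASSO) algorithm. DASSO divides the decision variables into groups and places a Gaussian Markov random field (GMRF) prior on each. Its "dice" stage maximizes complete expected improvement (CEI), using a mean and a variance that are both sums over groups. CEI is monotone in these two quantities, so only the Pareto frontier of each group matters. However, the number of remaining candidates is the *product* of the frontier sizes. On their 100-dimensional example, Avci et al. must resort to a heuristic, and they identify its improvement as future work.

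We ask whether the product is necessary. The answer depends on how promising the best candidate is. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z^*\approx0.4811$ solve
$$z+\phi(z)/\Phi(z)=1. \tag{1}$$
The dividing line is a probability of improvement of $p^*=\Phi(z^*)\approx0.6848$. At this value, the expected size of an improvement, given that one occurs, is exactly one standard deviation.

Our contributions, for the additive criterion that DASSO computes, are as follows. First, all CEI maximizers with probability of improvement at least $p^*$ lie on one explicit chain, whose length is at most the *sum* of the frontier sizes. Nothing is assumed about the competing candidates. Second, if $p^*$ is lowered by any amount, then there are frontiers on which a rule using only the group means and variances cannot discard a single one of DASSO's candidates. Access to the entire posterior does not remove the obstacle, because the maximization is then NP-hard. Third, for a fixed lower bound on the probability of improvement and a bounded variance ratio, a relative loss $\varepsilon$ can be achieved with $O(\varepsilon^{-1/2})$ candidates. No smaller order is possible for such rules below the threshold. The bounds on numbers of candidates use no complexity assumption.

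Section 2 discusses related work, and Section 3 formulates the problem. Section 4 presents the results, Section 5 illustrates them, and Section 6 concludes. Proofs appear in the e-companion.

## 2. Literature Review

Additive BO usually makes acquisition tractable by making the acquisition function decompose. Kandasamy et al. (2015) sum the confidence bounds of the components, and Rolland et al. (2018) extend this approach to overlapping groups. Such criteria omit posterior covariances between components, a practice examined by Wycoff (2025). Wycoff (2026) proves that maximizing expected improvement is NP-hard for spherical-linear models by encoding a graph in the posterior covariance. DASSO's criterion lies between these cases. It has no cross-covariances in which to encode a graph, but it does not decompose. For this criterion, the only exact screening result we know is that of Avci et al. (2026, Section 4.6).

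A second stream optimizes a function of an additive mean and an additive variance over a combinatorial set. When the objective is quasi-convex, a maximizer can be found by sweeping through weighted sums of the two (Ishii et al. 1981, Nikolova et al. 2006). Our algorithm borrows the idea of a sweep. However, CEI is not quasi-convex in mean and variance, and Section 5 shows that weighted sums can miss the maximizer even above the threshold. On the negative side, Atamtürk and Gómez (2017) prove that maximizing a linear function plus a strictly concave function of another linear function is NP-hard. This is the closest precedent for our hardness result, which applies the familiar device of placing subset sums along a tangent line. CEI belongs to neither class. To our knowledge, its threshold and the chain structure above the threshold are new.

A third stream concerns approximation. Approximate Pareto sets (Papadimitriou and Yannakakis 2000) and the rounding scheme of Cuvelier et al. (2021) for mean-plus-standard-deviation indices have bounds that grow at least linearly in the inverse accuracy. Square-root rates are classical for planar convex curves (Dudley 1974, Rote 1992). We combine that idea with the merge-and-prune recursion of Nemhauser and Ullmann (1969). The additional observation is that convex approximation remains valid through successive merges when it is performed on the standard deviation scale.

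## 3. The Dice Stage as an Optimization Problem

### 3.1. Tables and Offset

With $g$ groups and $G=g-1$, the dice-stage prior for the objective to be minimized is
$$\mathbb Y(\boldsymbol x)=\beta_0+\sum_{\rho=1}^{G}\mathbb Y^{(\rho)}(\boldsymbol x^{(\rho)})+\mathbb W(\boldsymbol x).$$
The $\mathbb Y^{(\rho)}$ are independent centered GMRFs with precision matrices $\boldsymbol Q^{(\rho)}$. The random effect $\mathbb W$ is independent of them and has independent $\mathrm N(0,\sigma_g^2)$ entries. Sample means with independent normal errors are observed at the design points, and $\tilde{\boldsymbol x}$ is the design point with the smallest sample mean. We call the prior parameters, design points, sample means and error variances a *state*.

If the improvement $\mathbb Y(\tilde{\boldsymbol x})-\mathbb Y(\boldsymbol x)$ has mean $\mu$ and variance $v$, then its CEI (Salemi et al. 2019) is
$$H(\mu,v)=\mathrm E\big[(\mu+\sqrt v\,Z)^+\big]=\sqrt v\,\psi(z),\qquad z=\frac{\mu}{\sqrt v},\qquad \psi(z)=z\Phi(z)+\phi(z),$$
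where $Z$ is standard normal. Its probability of improvement is $\Phi(z)$.

We refer to the values of $\boldsymbol x^{(\rho)}$ as *levels*. For level $j$ of group $\rho$, let $a_{\rho j}$ and $b_{\rho j}\ge0$ be the posterior mean and variance of $\mathbb Y^{(\rho)}(\tilde{\boldsymbol x}^{(\rho)})-\mathbb Y^{(\rho)}(j)$. These pairs form the *tables*. A *candidate* $x=(x_1,\ldots,x_G)$ selects one level from each table and thereby determines a slice of solutions. Put
$$A(x)=\sum_\rho a_{\rho x_\rho},\qquad B(x)=\sum_\rho b_{\rho x_\rho}.$$
DASSO assigns every unsimulated solution in the slice the mean and variance
$$\mu(x)=a_0+A(x),\qquad v(x)=b_0+B(x). \tag{2}$$
The *offset* $(a_0,b_0)$ comes from the random effect: $a_0$ is the posterior mean of $\mathbb W(\tilde{\boldsymbol x})$, and $b_0$ is its posterior variance plus $\sigma_g^2$. We write $H(x)$ and $z(x)$ for the resulting values.

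The design points can be scored directly, so the computational task is to maximize $H(x)$. We assume that every slice contains an unsimulated solution. If $E\ge1$ slices do not, then their prefix tree partitions the other candidates into at most $EG$ product sets, which can be handled separately.

**Remark:** The variance in (2) follows Corollary 1 of Avci et al. (2026), which adds the posterior covariance matrices of the components. The components are generally dependent given the data, so this sum omits cross-covariances. We study the criterion as DASSO computes it. Proposition 1 and Theorem 3 also hold when the cross-covariances are restored.

### 3.2. Screening Lists

Since $H$ is strictly increasing in both arguments, dominated and duplicate levels can be deleted. Except in Section 4.3, we assume this has been done. The levels $0,\ldots,k_\rho-1$ of each group are ordered so that $b_{\rho j}$ strictly increases and $a_{\rho j}$ strictly decreases. Let
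$$N=\sum_\rho k_\rho,\qquad M=\prod_\rho k_\rho,\qquad \bar B=\max_xB(x).$$
DASSO evaluates all $M$ candidates. Its list is built from the tables alone and is valid for every offset. We compare it with all other lists built from the tables alone.

DEFINITION 1. *A list of candidates is $(z_0,\varepsilon)$-sufficient if, for every offset with $b_0>0$ at which some maximizer of $H$ has $z\ge z_0$, the list contains a candidate $x$ with $H(x)\ge(1-\varepsilon)\max_{x'}H(x')$.*

### 3.3. Intermezzo

To see where (1) comes from, define
$$r(z)=\frac{\phi(z)}{\Phi(z)},\qquad q(z)=z+r(z)=\frac{\psi(z)}{\Phi(z)}.$$
Along a level curve of $H$, variance substitutes for mean at the *exchange rate*
$$\lambda=\frac{\partial H/\partial v}{\partial H/\partial\mu}=\frac{r(z)}{2\sqrt v}.$$
As $v$ grows along the curve, $z$ falls and $d\log\lambda/d\log v=(q(z)^2-1)/2$. Variance therefore has increasing returns while $z>z^*$ and diminishing returns afterward.

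Diminishing returns create an ideal total variance, and attaining it exactly is a subset-sum problem. It is less evident that $z\ge z^*$ at the maximizer should make the problem easy, since its competitors can lie far inside the region of diminishing returns. The reason is an asymmetry of the level curves. Starting from any point with $z\ge z^*$, adding an amount of variance is worth more than removing the same amount costs, however large that amount is.

## 4. Limits of Candidate Screening

### 4.1. The Threshold

Let $\ell(z_0)$ be the smallest integer such that all tables of sizes $k_1,\ldots,k_G$ admit a $(z_0,0)$-sufficient list with at most $\ell(z_0)$ members.

THEOREM 1. *For all $G\ge1$ and $k_1,\ldots,k_G\ge1$,*
$$\ell(z_0)=\begin{cases}1+\sum_{\rho}(k_\rho-1),& z_0\ge z^*,\\[3pt] \prod_\rho k_\rho,& z_0<z^*.\end{cases}$$

Thus, in the worst case, Pareto screening cannot be improved by even one candidate below the threshold. At the threshold its exponential growth is replaced by linear growth, with no intermediate regime.

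### 4.2. The Chain Screening Algorithm

Algorithm 1 attains the first bound in Theorem 1. It compares the price of additional variance with the exchange rate, after a correction for the size of the purchase. The correction involves the constant
$$C=\frac{4z^*}{3(1-z^*)^4}\approx8.84.$$

**Algorithm 1** Chain Screening

1. For each group $\rho$ and levels $j<l$, compute $\Delta^\rho_{jl}=b_{\rho l}-b_{\rho j}$ and the price $\pi^\rho_{jl}=(a_{\rho j}-a_{\rho l})/\Delta^\rho_{jl}$.
2. Let $\lambda^\rho_{jl}$ be the smallest positive root $\nu$ of $\nu-C(\Delta^\rho_{jl})^2\nu^5=\pi^\rho_{jl}$, or $\infty$ if there is none.
3. Form the possibly empty open intervals $I_{\rho j}=\big(\max_{i<j}\lambda^\rho_{ij},\ \min_{l>j}\lambda^\rho_{jl}\big)$, with $\max\emptyset=0$ and $\min\emptyset=\infty$.
4. Sweep through their endpoints and return $\mathcal L=\{x:\bigcap_\rho I_{\rho x_\rho}\ne\emptyset\}$.

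Call $x$ a *local maximizer* if changing the level of a single group cannot increase $H$.

THEOREM 2. *The following statements hold for all tables.*

*(a) The list $\mathcal L$ is totally ordered coordinatewise and has at most $1+\sum_\rho(k_\rho-1)$ members. It can be computed, as a sequence of coordinate changes, in $O(\sum_\rho k_\rho^2+N\log N)$ real operations, counting each root in Step 2 as one operation.*

*(b) For every offset, $\mathcal L$ contains every local maximizer with $z\ge z^*$.*

*(c) For rational tables, a possibly longer list with property (b) can be computed in polynomial time using exact rational arithmetic.*

Part (b) also limits how multimodal the acquisition function can be above the threshold. The condition on the unknown maximizer has a simple sufficient test. For any candidate $\hat x$ and any maximizer $x^*$,
$$\psi(z(x^*))=\frac{H(x^*)}{\sqrt{v(x^*)}}\ge\frac{H(\hat x)}{\sqrt{b_0+\bar B}}. \tag{3}$$
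Since $\psi$ is increasing and $\psi(z^*)=p^*$, we obtain the following.

COROLLARY 1. *If the best member $\hat x$ of $\mathcal L$ satisfies $H(\hat x)\ge p^*\sqrt{b_0+\bar B}$, then it maximizes $H$ over all candidates.*

### 4.3. Hardness Below the Threshold

Theorem 1 leaves two possibilities open. Tables produced by GMRF posteriors might have special structure, and a rule might profit from inspecting the whole state. Proposition 1 addresses the first.

PROPOSITION 1. *Consider rational tables in which level 0 of each group is $(0,0)$ and every other level has $b_{\rho j}>0$. Let $\boldsymbol Q^{(\rho)}$ be any rational positive-definite matrices of the corresponding sizes, and let $\zeta\in(0,1)$ be rational. One can construct in polynomial time a number $t>0$ and a state with these precision matrices and a two-level last group, with the following property. For every solution in the slice of every candidate $x$, the posterior mean $\mu$ and variance $v$ of the improvement satisfy*
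$$|\mu/t-A(x)|\le\zeta,\qquad |v/t^2-B(x)|\le\zeta.$$
*This holds whether or not $v$ includes the cross-covariances.*

The construction re-estimates $\beta_0$ by maximum likelihood, as each dice stage does. The other prior parameters are treated as inputs, and the constructed $\sigma_g^2$ is small. The next theorem addresses the second possibility.

THEOREM 3. *Fix a nonempty open interval $J\subset(-\infty,z^*)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm takes a rational state and always returns a list containing a CEI maximizer. This remains true when all groups have two levels and every maximizer has $z\in J$, and it holds with or without cross-covariances.*

Theorems 2(c) and 3 place the boundary of polynomial-time screening for criterion (2) at the same constant as Theorem 1.

### 4.4. Approximate Screening

The hard instances require very fine distinctions between CEI values. We now determine what can be saved by ignoring such distinctions. Let $\underline b>0$ be a lower bound on $b_0$, such as $\sigma_g^2$, and set
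$$K=3+\min\{z_0,0\}^2,\qquad \Lambda=1+\log(1+\bar B/\underline b).$$

THEOREM 4. *Let $\varepsilon\in(0,1)$.*

*(a) For every $z_0$ and all tables, there is a list of at most $2+\Lambda\sqrt{2K/\varepsilon}$ candidates that is $(z_0,\varepsilon)$-sufficient over offsets with $b_0\ge\underline b$. It can be computed in $O(W\log W)$ real operations, where $W=N\Lambda\sqrt{GK/\varepsilon}$.*

*(b) For every $z_0<z^*$, there is $c>0$ depending only on $z_0$ with the following property. For all $k_1,\ldots,k_G$, there are tables with $\bar B\le1/2$ for which any list that is $(z_0,\varepsilon)$-sufficient over offsets with $b_0\ge1/2$ has at least $c\min\{M,\varepsilon^{-1/2}\}$ members.*

The algorithm in (a) merges the groups one at a time. After each merge, it keeps a sparse subset of the convex hull in the plane of mean and standard deviation. Inequality (3) supplies a valid $z_0$ from the CEI of any one candidate, so the algorithm applies on either side of the threshold.

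## 5. Numerical Illustrations

We first show why the correction in Algorithm 1 is needed. Take one group with levels $(0,0)$, $(-0.02,0.1)$ and $(-2.92,15.1)$, and offset $(0.52,0.9)$.

| Level | $\mu$ | $v$ | $z$ | CEI |
|---|---|---|---|---|
| 0 | 0.52 | 0.9 | 0.548 | 0.694 |
| 1 | 0.50 | 1 | 0.500 | 0.698 |
| 2 | −2.40 | 16 | −0.600 | 0.675 |

Level 1 is the maximizer and has $z>z^*$. It maximizes no weighted sum $a+\lambda b$, since that would require both $\lambda\ge0.2$ and $\lambda\le2.9/15<0.2$. A conventional sweep therefore discards it. Algorithm 1 finds $\lambda_{01}\approx0.2$ and $\lambda_{02}=\lambda_{12}=\infty$, and retains levels 0 and 1.

We next evaluate the bounds at the problem sizes of Avci et al. (2026). Their inventory problem has $G=4$ and $k_\rho\le625$, and they report averages of up to 989 thousand CEI evaluations in a dice stage. The chain has at most 2,497 members. For their 100-dimensional problem, where enumeration was infeasible, $G=33$ and $k_\rho\le1331$ give at most 43,891 members. These lists are guaranteed to contain a maximizer only on iterations at or above the threshold.

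For iterations whose maximizer has $z\ge-3$ and for which $\bar B/\underline b\le100$, Theorem 4 gives at most 277 candidates, one of which attains 99% of the largest CEI. This holds for any number of groups. All of these figures are evaluations of the bounds; we have not run simulation experiments.

## 6. Conclusion

We determined the exact worst-case length of a screening list built from DASSO's group tables. It is linear in the frontier sizes when the maximizer's probability of improvement is at least $p^*\approx0.6848$, and equals their product under any weaker bound. Below the threshold, exact maximization is NP-hard, while short lists still achieve a small relative loss under the conditions of Theorem 4.

These results concern a single dice stage. Open questions include how often a typical run is above the threshold, and how a small CEI loss on each iteration affects the progress of the search.

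# Electronic Companion

## EC.1. Useful Lemmas

We use the identities
$$H_\mu=\Phi(z),\qquad H_v=\frac{\phi(z)}{2\sqrt v},\qquad \psi'=\Phi,\qquad r'=-rq,\qquad q'=1-rq.$$

LEMMA EC.1 (Sampford 1953). *The normal hazard rate $\phi/(1-\Phi)$ has first derivative in $(0,1)$ and positive second derivative on the whole real line.*

Since $r(z)$ is the hazard rate at $-z$, the function $r$ is decreasing, and both $q$ and $q'$ are positive and strictly increasing. As $q(0)<1<q(1)$, Equation (1) has a unique root $z^*\in(0,1)$. Write $r^*=r(z^*)=1-z^*$ and $\alpha=z^*/4$. Then $q'(z^*)=z^*=4\alpha$.

For $c>0$, the level curve $H=c$ is $\mu=h_c(v)=\sqrt v\,z_c(v)$, where $z_c(v)=\psi^{-1}(c/\sqrt v)$. Its exchange rate is
$$\lambda_c(v)=-h_c'(v)=\frac{r(z_c(v))}{2\sqrt v}.$$
Let $v_c=c^2/\psi(z^*)^2$, so that $z_c(v)\ge z^*$ if and only if $v\le v_c$.

LEMMA EC.2 (Exchange Rates).

*(a) The function $\lambda_c$ increases on $(0,v_c]$ and decreases on $[v_c,\infty)$, with maximum $r^*/(2\sqrt{v_c})$. For fixed $v$, it decreases in $c$.*

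*(b) If $v\le v_c$, then $\lambda_c(v(1+y))>\lambda_c(v)(1-\alpha y^2)$ for $y>0$. The reverse strict inequality holds for $-1<y<0$.*

*Proof.* Parameterize the curve by variance $v_ce^u$. Differentiating $\psi(z)=\psi(z^*)e^{-u/2}$ gives $dz/du=-q(z)/2$. Hence
$$D(u):=\frac{d}{du}\log\lambda_c(v_ce^u)=\frac{q(z)^2-1}{2},\qquad D'(u)=-\frac{q(z)^2q'(z)}{2}.$$
Thus $D$ is strictly decreasing and $D(0)=0$, which proves the first assertion of (a). The second holds because $z_c(v)$ increases in $c$ and $r$ decreases.

The product $q^2q'$ strictly increases in $z$, and $z$ strictly decreases in $u$. Therefore $D$ is strictly convex. Since $D'(0)=-2\alpha$, we have $D(u)>-2\alpha u$ for $u\ne0$. With $u_0=\log(v/v_c)\le0$, it follows that
$$D(u_0+u)\ge D(u)>-2\alpha u\qquad(u\ne0).$$
Integrate from $0$ to $\log(1+y)$. The ratio $\lambda_c(v(1+y))/\lambda_c(v)$ is then greater than $\exp\{-\alpha\log^2(1+y)\}$ for $y>0$, and smaller than it for $-1<y<0$.

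For $y>0$, this exponential is at least $1-\alpha\log^2(1+y)\ge1-\alpha y^2$. For $y=-\tau\in(-1,0)$, we have $\log^2(1-\tau)\ge-\log(1-\tau^2)$. Indeed, both sides vanish at zero, and their derivatives satisfy
$$\frac{-2\log(1-\tau)}{1-\tau}\ge\frac{2\tau}{1-\tau^2}.$$
The exponential is therefore at most $(1-\tau^2)^\alpha\le1-\alpha\tau^2$, because $0<\alpha<1$. □

Define $V(\nu)=(r^*/(2\nu))^2$ and
$$P(\nu,\Delta)=\nu\left(1-\frac{\alpha\Delta^2}{3V(\nu)^2}\right)=\nu-C\Delta^2\nu^5.$$

LEMMA EC.3 (Separation of Chords). *Suppose $(\mu,v)$ has $z\ge z^*$. Let $c=H(\mu,v)$ and $\lambda=\lambda_c(v)$. Then*

*(a) $h_c(v-\Delta)-\mu<\Delta P(\lambda,\Delta)$ for $0<\Delta<v$;*

*(b) $\mu-h_c(v+\Delta)>\Delta P(\nu,\Delta)$ for all $\Delta>0$ and $0<\nu\le\lambda$.*

*Proof.* (a) By Lemma EC.2(b),
$$h_c(v-\Delta)-\mu=\int_0^\Delta\lambda_c(v-\tau)\,d\tau<\lambda\Delta\left(1-\frac{\alpha\Delta^2}{3v^2}\right).$$
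The claim follows because $v=(r(z)/(2\lambda))^2\le V(\lambda)$.

(b) Put $V=V(\nu)$ and $\bar c=\psi(z^*)\sqrt V$, so that $v_{\bar c}=V$ and $\lambda_{\bar c}(V)=\nu$. From $\nu\le\lambda\le r^*/(2\sqrt{v_c})$ we obtain $v\le v_c\le V$ and $c\le\bar c$.

Fix $\tau>0$. If $v+\tau\le v_c$, then $\lambda_c(v+\tau)\ge\lambda\ge\nu$. Otherwise, Lemma EC.2 gives
$$\lambda_c(v+\tau)\ge\lambda_c(V+\tau)\ge\lambda_{\bar c}(V+\tau)>\nu(1-\alpha\tau^2/V^2).$$
In both cases $\lambda_c(v+\tau)>\nu(1-\alpha\tau^2/V^2)$. Integrating over $(0,\Delta)$ proves (b). □

LEMMA EC.4 (Tangent Segment). *Fix $z_0<z^*$. Put $\lambda_0=r(z_0)/2$, $\psi_0=\psi(z_0)$ and $F(\tau)=H(z_0-\lambda_0\tau,1+\tau)$. There is $c_0>0$ such that, for all sufficiently small $\omega\in(0,1/2)$,*
$$\psi_0/2<F(\tau)\le\psi_0(1-c_0\tau^2)\quad\text{for }|\tau|\le\omega.$$

*Proof.* We have $F(0)=\psi_0$ and $F'(0)=-\lambda_0\Phi(z_0)+\phi(z_0)/2=0$. A second differentiation gives
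$$F''(0)=\phi(z_0)\left(\lambda_0^2+\lambda_0z_0+\frac{z_0^2-1}{4}\right)=\frac{\phi(z_0)}4\big(q(z_0)^2-1\big)<0.$$
The result follows from Taylor's theorem. □

## EC.2. Proofs

We prove Theorem 2 first because it supplies an upper bound for Theorem 1.

**Proof of Theorem 2.** (a) For $j<l$, every point of $I_{\rho j}$ is smaller than $\lambda^\rho_{jl}$ and every point of $I_{\rho l}$ is larger. Each $\lambda>0$ therefore belongs to at most one interval per group, and the corresponding level is nondecreasing in $\lambda$. Thus $\mathcal L$ is a chain. Its members have distinct coordinate sums in $\{0,\ldots,\sum_\rho(k_\rho-1)\}$, which bounds its size. Steps 1–3 take $O(\sum_\rho k_\rho^2)$ operations, and Step 4 sorts and scans at most $2N$ endpoints.

(b) Let $x$ be a local maximizer with $z\ge z^*$, mean $\mu$, variance $v$, CEI $c$ and exchange rate $\lambda$. Fix a group, suppress its index, and let $j$ be the level selected by $x$.

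For $i<j$, we have $\Delta_{ij}\le v-b_0<v$. Switching to level $i$ does not increase $H$, so
$$\pi_{ij}\Delta_{ij}\le h_c(v-\Delta_{ij})-\mu<\Delta_{ij}P(\lambda,\Delta_{ij})$$
by Lemma EC.3(a). The polynomial $P(\cdot,\Delta_{ij})$ vanishes at zero and exceeds $\pi_{ij}>0$ at $\lambda$. Hence $\lambda_{ij}<\lambda$.

For $l>j$, local optimality and Lemma EC.3(b) give
$$\pi_{jl}\Delta_{jl}\ge\mu-h_c(v+\Delta_{jl})>\Delta_{jl}P(\nu,\Delta_{jl})\quad\text{for all }\nu\in(0,\lambda].$$
Hence $\lambda_{jl}>\lambda$. It follows that $\lambda\in I_{\rho x_\rho}$ for every $\rho$, so $x\in\mathcal L$.

(c) With $\kappa=C\lambda^5$, the proof of (b) shows that the selected level $j$ of each group satisfies
$$\pi_{ij}<\lambda-\kappa\Delta_{ij}^2\quad(i<j),\qquad \pi_{jl}>\lambda-\kappa\Delta_{jl}^2\quad(l>j). \tag{EC.1}$$
Now regard $(\lambda,\kappa)$ as a free point of the plane. At any point, at most one level per group satisfies (EC.1). The boundaries of these inequalities are at most $N^2$ rational lines. Their arrangement has $O(N^4)$ open cells, and a rational point in each can be found in polynomial time.

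At each such point, output the candidate satisfying (EC.1) in every group, if one exists. For a local maximizer as in (b), the set of points satisfying (EC.1) is nonempty and open. It therefore meets a cell, and so contains that cell. Hence the local maximizer is output. □

**Proof of Theorem 1.** Suppose $z_0\ge z^*$. Theorem 2 gives the upper bound. For the lower bound, choose tables whose consecutive prices $\pi^\rho_{j,j+1}$ increase in $j$ and are all distinct. If $\lambda>0$ is not one of these prices, then $A+\lambda B$ has a unique maximizer. One coordinate of this maximizer increases whenever $\lambda$ crosses a price, so $1+\sum_\rho(k_\rho-1)$ candidates occur.

Choose one $\lambda$ for each of them. Put $z_1=z_0+1$, and take the offset with $\sqrt{b_0}=r(z_1)/(2\lambda)$ and $a_0=z_1\sqrt{b_0}$. If all table entries are multiplied by $\xi$, then the CEI of $x$ is
$$H(a_0,b_0)+\xi\,\Phi(z_1)\big(A(x)+\lambda B(x)\big)+O(\xi^2).$$
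There are finitely many offsets and candidates. For a sufficiently small $\xi>0$, each chosen candidate is therefore the unique maximizer at its offset and has $z\ge z_0$. All of them must be listed.

Now suppose $z_0<z^*$. The upper bound $M$ is immediate. Take $\lambda_0$ and $\omega$ from Lemma EC.4, let $\xi=\omega/M$, and define
$$n_{\rho j}=j\prod_{\varrho<\rho}k_\varrho,\qquad (a_{\rho j},b_{\rho j})=(-\lambda_0\xi n_{\rho j},\ \xi n_{\rho j}).$$
The map $n(x)=\sum_\rho n_{\rho x_\rho}$ is a bijection from the candidates onto $\{0,\ldots,M-1\}$. For $T$ in this set, the offset $(z_0+\lambda_0\xi T,\ 1-\xi T)$ gives
$$H(x)=F\big(\xi(n(x)-T)\big). \tag{EC.2}$$
By Lemma EC.4, the unique maximizer is the candidate with $n(x)=T$, and it has $z=z_0$. Every candidate must therefore be listed. □

**Proof of Proposition 1.** Let $\boldsymbol o$ be the solution with all $g$ groups at level 0. For $\rho\le G$ and $j\ge1$, obtain $\boldsymbol o_{\rho j}$ from it by moving group $\rho$ to level $j$. Obtain $\tilde{\boldsymbol x}$ from $\boldsymbol o$ by moving the last group to level 1. For $t\in(0,1]$, set $\sigma_g^2=t^4$ and use the following data.

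| Design point | Sample mean | Error variance |
|---|---|---|
| $\boldsymbol o$ | $0$ | $t^4$ |
| $\boldsymbol o_{\rho j}$ | $-ta_{\rho j}$ | $t^2b_{\rho j}$ |
| $\tilde{\boldsymbol x}$ | $-t\big(1+\sum_{\rho,j}\lvert a_{\rho j}\rvert\big)$ | $1$ |

Then $\tilde{\boldsymbol x}$ is the unique sample-best solution. Write the observations as $\bar{\boldsymbol Y}=\boldsymbol f+\boldsymbol e$. Here $\boldsymbol f$ is $\beta_0$ plus the sum of the group fields, and $\boldsymbol e$ is the random effect plus the simulation error. Let $\boldsymbol R(t)$ be the diagonal covariance matrix of $\boldsymbol e$, and let $\boldsymbol S(t)=\mathrm{Cov}(\boldsymbol f)+\boldsymbol R(t)$.

The matrix $\boldsymbol S(0)$ is positive-definite. Indeed, the observation at $\tilde{\boldsymbol x}$ has its own independent error, only the observation at $\boldsymbol o_{\rho j}$ involves $\mathbb Y^{(\rho)}(j)$, and the group priors are nondegenerate. Also, $\boldsymbol S(t)\succeq\boldsymbol S(0)$, so $\|\boldsymbol S(t)^{-1}\|\le\|\boldsymbol S(0)^{-1}\|$. By Cramer's rule, this norm and all constants implied below are at most $2^{L}$, where $L$ is polynomial in the input length.

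The maximum likelihood estimate $\beta_0=\mathbf 1^\top\boldsymbol S^{-1}\bar{\boldsymbol Y}/\mathbf 1^\top\boldsymbol S^{-1}\mathbf 1$ is $O(t)$. Normal conditioning gives
$$\mathrm E[\boldsymbol e\mid\bar{\boldsymbol Y}]=\boldsymbol R\boldsymbol S^{-1}(\bar{\boldsymbol Y}-\beta_0\mathbf 1),\qquad \mathrm{Cov}(\boldsymbol e\mid\bar{\boldsymbol Y})=\boldsymbol R-\boldsymbol R\boldsymbol S^{-1}\boldsymbol R.$$
At the design points other than $\tilde{\boldsymbol x}$, the entries of $\boldsymbol R$ are $O(t^2)$. The posterior means of $\boldsymbol e$ at these points are thus $O(t^3)$, and their posterior covariances differ from those in $\boldsymbol R$ by $O(t^4)$. Given the data,
$$\mathbb Y^{(\rho)}(0)-\mathbb Y^{(\rho)}(j)=ta_{\rho j}+e(\boldsymbol o_{\rho j})-e(\boldsymbol o).$$
These contrasts therefore have means $ta_{\rho j}+O(t^3)$, variances $t^2b_{\rho j}+O(t^4)$ and mutual covariances $O(t^4)$.

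Each entry of $\mathbb W$ has posterior mean $O(t^5)$ and posterior variance at most $t^4$. By the Cauchy–Schwarz inequality, its covariance with a contrast is $O(t^3)$. Summing, the improvement has mean $tA(x)+O(t^3)$ and variance $t^2B(x)+O(t^3)$, with or without the cross-covariances. Taking $t=\zeta2^{-L}$ completes the construction. □

**Proof of Theorem 3.** We reduce from Subset Sum, which is NP-complete (Karp 1972). An instance consists of positive integers $n_1,\ldots,n_m$ and a target $0\le T\le\sum_in_i$, and asks whether some subset sums to $T$.

Fix a rational $z_0\in J$. Choose a rational $\omega$ in Lemma EC.4 small enough that $\phi(0)\sqrt\omega<\psi_0/4$ and $(z_0-\lambda_0\tau)/\sqrt{1+\tau}\in J$ for $|\tau|\le\omega$. Put $\xi=\omega/\sum_in_i$.

Use $G=m+1$ two-level groups, each with level 0 equal to $(0,0)$. Level 1 is $(-\lambda_0\xi n_i,\ \xi n_i)$ in group $i\le m$, and is $(z_0+\lambda_0\xi T,\ 1-\xi T)$ in group $m+1$. With the convention $H(\mu,0)=\mu^+$, there are two cases.

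- If $x_{m+1}=0$, then $A(x)\le0$ and $B(x)\le\omega$, so $H(A(x),B(x))<\psi_0/4$.
- If $x_{m+1}=1$, then $H(A(x),B(x))=F\big(\xi(\sum_{i\le m}n_ix_i-T)\big)>\psi_0/2$. This value is $\psi_0$ when the subset sums to $T$, and is at most $\psi_0(1-c_0\xi^2)$ otherwise.

The constant $\lambda_0$ can be computed in time polynomial in the number of digits required. Round the table means to rationals within $\zeta/G$, and apply Proposition 1 with any fixed rational GMRF precision matrices. The function $H$ is positively homogeneous in $(\mu,\sqrt v)$ and 1-Lipschitz in each of these arguments. Hence the CEI of each solution, divided by $t$, is within $2\zeta+\sqrt\zeta\le3\sqrt\zeta$ of the value just described.

Choose $\zeta$, of polynomial bit length, so that $3\sqrt\zeta<\psi_0c_0\xi^2/8$. Lemma EC.4 implies $c_0\xi^2<1/2$, so every maximizer has $x_{m+1}=1$. By compactness, taking $\zeta$ also below a fixed constant ensures that every such solution has $z\in J$.

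If the Subset Sum instance is solvable, then every maximizer encodes a solution of it. Checking the members of any list that contains a maximizer therefore decides the instance. □

**Proof of Theorem 4.** (a) We may assume $z_0\le0$, since lowering $z_0$ to zero strengthens the claim and leaves $K$ unchanged. Put $\bar\beta=r(z_0)$. The identity
$$0\le\mathrm E\big[((z_0+Z)^+)^3\big]=(z_0^2+3)\psi(z_0)-\phi(z_0)$$
shows that $\bar\beta\le Kq(z_0)$.

*Covers.* Extend $A$ and $B$ to partial candidates, which select levels in only the first several groups. For sets $\mathcal P'\subseteq\mathcal P$ of partial candidates on the same groups, call $\mathcal P'$ an $\eta$-cover of $\mathcal P$ if the following holds. For all $x\in\mathcal P$, $\beta\in[\eta,\bar\beta]$ and $u\ge\underline b$, some $x'\in\mathcal P'$ satisfies
$$A(x')+\beta\sqrt{B(x')+u}\ \ge\ A(x)+(\beta-\eta)\sqrt{B(x)+u}. \tag{EC.3}$$
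An $\eta'$-cover of an $\eta$-cover is an $(\eta+\eta')$-cover, as is seen by applying (EC.3) first at $\beta-\eta'$ and then at $\beta$. Extending both sets by all levels of another group preserves the property, because the added variance can be absorbed into $u$.

*Thinning.* We claim that, for $\delta\in(0,1]$, every $\mathcal P$ has a $\delta^2\bar\beta$-cover with at most $1+\Lambda/\delta$ members. Let $s(x)=\sqrt{B(x)+\underline b}$. For $\gamma\in[0,\bar\beta]$, let $x_\gamma$ maximize $A+\gamma s$ over $\mathcal P$, and write $s_\gamma=s(x_\gamma)$. Then $s_\gamma$ is nondecreasing in $\gamma$. Give $\gamma$ the label
$$\left(\left\lfloor\frac{\gamma}{\delta\bar\beta}\right\rfloor,\ \left\lfloor\frac{\log(s_\gamma/\sqrt{\underline b})}{\log(1+\delta)}\right\rfloor\right).$$
Both entries are nonnegative and nondecreasing. The first is at most $1/\delta$, and the second is at most $(\Lambda-1)/\delta$ because $\log(1+\delta)\ge\delta/2$. Thus at most $1+\Lambda/\delta$ labels occur. Retain $x_{\gamma'}$ for one $\gamma'$ with each label. This takes $O(|\mathcal P|\log|\mathcal P|+\Lambda/\delta)$ operations, by computing the upper envelope of the lines $A+\gamma s$.

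Put $\eta=\delta^2\bar\beta$. If $\gamma$ and $\gamma'$ share a label, then $|\gamma-\gamma'|\,|s_\gamma-s_{\gamma'}|\le\eta s_{\gamma'}$. The optimality of $x_{\gamma'}$ at $\gamma'$ then yields
$$A(x_{\gamma'})+(\gamma+\eta)s_{\gamma'}\ge A(x_\gamma)+\gamma s_\gamma=\max_{\mathcal P}(A+\gamma s). \tag{EC.4}$$

Given $x$, $\beta$ and $u$, set $w=u-\underline b$, $\theta=s(x)/\sqrt{s(x)^2+w}$ and $\gamma=(\beta-\eta)\theta$. Let $x'$ be the retained member for the label of $\gamma$. The Cauchy–Schwarz inequality gives $\sqrt{s^2+w}\ge\theta s+\sqrt{(1-\theta^2)w}$ for all $s$, with equality at $s=s(x)$. Together with (EC.4), this gives
$$\begin{aligned}
A(x')+\beta\sqrt{s(x')^2+w}&\ge A(x')+(\gamma+\eta)s(x')+(\beta-\eta)\sqrt{(1-\theta^2)w}\\
&\ge A(x)+\gamma s(x)+(\beta-\eta)\sqrt{(1-\theta^2)w}\\
&=A(x)+(\beta-\eta)\sqrt{s(x)^2+w}.
\end{aligned}$$
This is (EC.3), which proves the claim.

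*Construction.* Starting with the empty partial candidate, append one group at a time and thin with $\delta=\sqrt{\varepsilon/(2GK)}$ after each. Thin the final set once more with $\delta=\sqrt{\varepsilon/(2K)}$. The result is an $\eta$-cover of all candidates, now with
$$\eta=\varepsilon\bar\beta/K\le\varepsilon q(z_0).$$
Add the candidate that maximizes $A$. The list has the stated size. The sets passed to the thinning steps have $O(W)$ members in total, which gives the operation count.

*Accuracy.* Fix an offset with $b_0\ge\underline b$, and let $x$ be a maximizer with $z=z(x)\ge z_0$. Put $\beta=r(z)\le\bar\beta$. Some listed $x'$ satisfies (EC.3) with $u=b_0$. For $\beta\ge\eta$ this is the cover property, and for $\beta<\eta$ the maximizer of $A$ satisfies it. Restricting the expectation that defines $H(x')$ to the event $\{Z>-z\}$ gives
$$\begin{aligned}
H(x')&\ge\Phi(z)\big(\mu(x')+\beta\sqrt{v(x')}\big)\\
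&\ge H(x)-\eta\,\Phi(z)\sqrt{v(x)}\\
&=H(x)\big(1-\eta/q(z)\big)\ \ge\ (1-\varepsilon)H(x).
\end{aligned}$$

(b) Use the tables and the $M$ offsets in (EC.2). They satisfy $\bar B\le\omega<1/2$ and $b_0\ge1/2$, and each maximizer has $z=z_0$. By Lemma EC.4, a candidate $x$ attains a fraction $1-\varepsilon$ of the maximum at target $T$ only if
$$|n(x)-T|\le\frac M\omega\sqrt{\varepsilon/c_0}.$$
One candidate can thus serve at most $1+(2M/\omega)\sqrt{\varepsilon/c_0}$ targets. A sufficient list must serve all $M$, so its size is at least
$$\frac{M}{1+(2M/\omega)\sqrt{\varepsilon/c_0}}\ \ge\ \frac{\min\{M,\varepsilon^{-1/2}\}}{1+2/(\omega\sqrt{c_0})}.\qquad\square$$
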